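# Private $k$-PCA Forgets Its Past: Last-Iterate Privacy Without Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a sequence of matrices computed from sensitive data, private Oja's algorithm and the noisy power method estimate $k$ leading eigenvectors by alternating a noisy multiplication with a QR step. Their privacy is analyzed by composition, so the guarantee degrades without limit when an individual's data are reused. For convex problems the privacy loss of the last iterate is known to stop growing, but PCA is not convex. We prove that the loss stops growing for PCA too. For *every* sequence of matrices of norm at most $m$ times the noise level, the iterate forgets its past, up to column signs, within $\tilde O(1+m^2)$ steps. The bound needs no eigengap, symmetry or distributional assumption, and does not depend on the dimension. Only this many steps before a release have to be paid for. The resulting privacy bound is tight up to logarithmic factors in the high-privacy regime, and nonlinear updates can have exponentially long memory. On a fixed dataset, we show that the iteration converges exactly to an exponential mechanism at every step size. A long run with Gaussian noise therefore satisfies *pure* differential privacy, with error $O(dk/(\varepsilon n))$.

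## 1 Introduction

Principal Component Analysis (PCA) asks for the $k$ leading eigenvectors of a $d\times d$ matrix built from data. When $d$ is large or the data arrive in a stream, the standard tools are the power method and Oja's algorithm (Oja, 1982). Both store only a $d\times k$ matrix. The private version of Oja's algorithm is
$$Q_t=\mathrm{QR}\big(Q_{t-1}+\eta\,(B_tQ_{t-1}+\sigma Z_t)\big),$$
where $B_t$ is a record or a batch average and $Z_t$ is a standard Gaussian matrix.

Existing proofs of differential privacy (Dwork et al., 2006) for such iterations treat every iterate as public. If the data are reused, the noise must then grow like $\sqrt T$ with the number of steps (Hardt and Roth, 2013; Hardt and Price, 2014; Koskela et al., 2026). The alternative is to use each record once. This is the approach of Liu et al. (2022) and of Düngler and Sanyal (2026), who work with large disjoint batches and ask for a fully online method. Neither analysis gives a finite guarantee for an algorithm that runs indefinitely while the same individuals keep contributing.

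For convex optimization, hiding the intermediate iterates amplifies privacy (Feldman et al., 2018), and the privacy loss of the last iterate reaches a plateau (Chourasia et al., 2021; Altschuler and Talwar, 2022). These results rely on a gradient step bringing points no further apart. For general non-convex losses the last iterate can leak as much as the whole trajectory (Annamalai, 2024). PCA has saddle points near which the update expands distances, and on a worst-case stream these points move at every step.

**Our Contributions** Our first contribution is a forgetting theorem (Theorem 1). For any sequence of bounded matrices, the law of the iterate loses its dependence on the starting point in the time that the noise alone needs to diffuse around a circle, up to a logarithm. Consequently any privacy accountant may be restricted to a window of steps before each release (Theorem 2). This covers full batches, sampled minibatches and streams in arbitrary order.

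**Corollary 1** (Informal version of Theorem 2). *Suppose $\|B_t\|_2\le1$, $\eta\le1$ and $\eta\sigma\le1$, and suppose one individual can change every $B_t$ by $\Delta$ in Frobenius norm. For every $T$, the iterate $Q_T$ with randomized column signs is $(\varepsilon,\delta)$-DP with*
$$\varepsilon=\tilde O(\gamma+\gamma^2),\qquad \gamma=\frac{\Delta}{\sigma}\sqrt{\min\Big\{T,\ \frac1{\eta^2\sigma^2}\Big\}} .$$

We prove matching lower bounds (Theorem 3). We also show that forgetting is special to linear updates (Theorem 4).

Our second contribution identifies the limit on a fixed dataset. The iteration is exactly reversible with respect to a matrix Bingham distribution (Theorem 5), the family from which the exponential mechanism for PCA samples (Chaudhuri et al., 2013). One noise level, chosen independently of $T$, thus gives approximate privacy at all times and pure privacy at all large times (Corollary 2).

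These results concern the privacy of the standard algorithms. They do not change the minimax rates of private PCA, and they do not cover clipping that depends on the hidden iterate.

Section 2 gives the setting and a warmup. Section 3 states the forgetting theorem, the privacy guarantee and the lower bounds. Section 4 treats the limit, and Section 5 discusses related work. Proofs are in the appendices.

## 2 Problem Formulation

Fix $1\le k<d$, and let $\mathbb S_{d,k}$ be the set of $d\times k$ matrices with orthonormal columns. We write $\|\cdot\|_2$ for the operator norm, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\mathrm{TV}$ for total variation distance. The map $\mathrm{QR}$ is Gram–Schmidt orthonormalization. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The notation $\tilde O$ hides logarithmic factors.

**Definition 1** (Differential privacy). Datasets $S,S'$ are neighbors if they differ in the data of one individual. An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathcal M(S)\in\mathcal E)\le e^\varepsilon\Pr(\mathcal M(S')\in\mathcal E)+\delta$ for all neighbors and all events $\mathcal E$. The case $\delta=0$ is pure DP.

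**Definition 2** (Flags). A flag is a chain of subspaces $F=(F_1\subset\dots\subset F_k)$ of $\mathbb R^d$ with $\dim F_j=j$. For a $d\times k$ matrix $Y$ of rank $k$, the flag $[Y]$ has as its $j$th space the span of the first $j$ columns of $Y$.

For $Q\in\mathbb S_{d,k}$, knowing $[Q]$ is the same as knowing each column of $Q$ up to sign. An invertible matrix $g$ acts on flags by $g[Y]=[gY]$.

> **Algorithm 1** Online Private Oja's
>
> **Input:** matrices $B_1,\dots,B_T$, learning rates $\eta_t$, noise levels $\sigma_t$, release times $t_1<\dots<t_R$, and a data-independent $Q_0\in\mathbb S_{d,k}$.
>
> For $t=1,\dots,T$:
> 1. Draw a standard Gaussian $Z_t\in\mathbb R^{d\times k}$.
> 2. Set $Q_t\gets\mathrm{QR}\big(Q_{t-1}+\eta_t(B_tQ_{t-1}+\sigma_tZ_t)\big)$.
> 3. If $t$ is a release time, output $Q_t$ with each column multiplied by an independent uniform sign.

Since $\mathrm{QR}$ ignores positive scalars, the update has the form
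$$Q_t=\mathrm{QR}(M_tQ_{t-1}+Z_t)\tag{1}$$
with $M_t=(I+\eta_tB_t)/(\eta_t\sigma_t)$. The noisy power method is (1) with $M_t=B_t/\sigma_t$. We state our results for (1), so they apply to both. Given a norm bound $m>0$, we write throughout
$$L:=m^2+2 .$$

**Assumption A** ($(m,s)$-model).

- **A.1** $M_t$ is a function of the dataset, of a seed $\omega_t$, and of the earlier releases. The seeds are independent of each other and of all other randomness.
- **A.2** $\|M_t\|_2\le m$.
- **A.3** For neighboring datasets with the same seed and earlier releases, $\|(M_t-M_t')Q\|_F\le s$ for all $Q\in\mathbb S_{d,k}$.

The seed may select a minibatch. A.1 allows the algorithm to be recalibrated using anything it has published. A.2 and A.3 can be enforced by rescaling each record once. Nothing is assumed about how the data are generated.

### 2.1 Theoretical Warmup

Düngler and Sanyal (2026) write their privacy noise as a symmetric Gaussian matrix acting on the iterate, and use this to prove utility. We start from the non-symmetric version of that observation and use it to prove privacy.

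**Lemma 1.** *For fixed matrices $M_t$, the flags $[Q_t]$ form a Markov chain. A step with matrix $M$ has transition operator*
$$K_Mf(F)=\mathbb E\,f\big((M+G)F\big),$$
*where $G$ is a standard Gaussian $d\times d$ matrix.*

Indeed, $GQ$ is a standard Gaussian matrix for every fixed $Q\in\mathbb S_{d,k}$, and $[\mathrm{QR}(Y)]=[Y]$.

Compactness alone implies that this chain eventually forgets its start. But two Gaussians whose means are at distance of order $m$ have overlap $e^{-\Theta(m^2)}$, so that argument needs exponentially many steps. Two examples show that small changes to the setting make this exponential time real.

**Example 1** (Signs are remembered). Take $k=1$, $M_t=m\,e_1e_1^\top$ and $m\ge8\sqrt d$. If $|q_1|\ge1/2$ and the noise has norm at most $m/4$, the next iterate has $|q_1|\ge1/2$ with the same sign. The noise is larger with probability at most $e^{-m^2/128}$. So the starts $e_1$ and $-e_1$ remain distinguishable for exponentially many steps.

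**Example 2** (Clipping creates memory). Take $d=2$, $k=1$ and $A_i=e_ie_i^\top$. With clipping to norm $1/4$, consider
$$q\gets\mathrm{QR}\big(q+4\,\mathrm{clip}(A_1q)+4\,\mathrm{clip}(A_2q)+z/m\big).$$
Suppose $|q_1|,|q_2|\ge1/4$ and $|z_1|,|z_2|\le m/4$. Before normalization, both coordinates keep their signs and have absolute value in $[1,9/4]$. After it, both exceed $1/4$ again. So the sign of $q_1q_2$, which is a function of $[q]$, survives $T$ steps with probability at least $1-4Te^{-m^2/32}$.

A polynomial bound must therefore use both the linearity of the update and the fact that signs are hidden.

## 3 Last-Iterate Privacy of Online Private Oja's

**Theorem 1** (Forgetting). *Let $M_1,\dots,M_T$ be arbitrary real $d\times d$ matrices, at least $\tau$ of which satisfy $\|M_t\|_2\le m$. Let $Q_T$ and $Q'_T$ be the results of (1) from any two starting points. Then*
$$\mathrm{TV}\big([Q_T],[Q_T']\big)\le k^2L\,e^{-\tau/L}.$$

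*Remark.* The other $T-\tau$ matrices may be arbitrarily large. Occasional huge records, as in a heavy-tailed stream, cannot undo the forgetting.

**Theorem 2** (Privacy of Algorithm 1). *Assume A.1 and A.2, let $\delta\in(0,1)$, and set*
$$\tau=\big\lceil L\log(2Rk^2L/\delta)\big\rceil,\qquad W=\{t\ge1:\ t_r-\tau<t\le t_r\text{ for some }r\}.$$
*View step $t$ as the mechanism $S\mapsto M_tQ+Z_t$, with $Q$ and the earlier releases as auxiliary inputs. If the adaptive composition of the steps in $W$ is $(\varepsilon,\delta/2)$-DP, then Algorithm 1 is $(\varepsilon,\delta)$-DP. In particular, under A.3 this holds with*
$$\varepsilon=\gamma\sqrt{2\log(2/\delta)}+\gamma^2/2,\qquad\gamma=s\sqrt{\min\{T,R\tau\}} .$$

*Remark.* The first statement accepts any accountant, including one that uses amplification by subsampling.

The proof of Theorem 1 replaces distance, which the update can expand, by a seminorm on test functions that no linear map can increase. For a bounded $\pi$-periodic function $h$, put
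$$\hat h(n)=\frac1\pi\int_0^\pi h(\theta)e^{-2in\theta}d\theta,\qquad |h|_{1/2}^2=\sum_{n\in\mathbb Z}|n|\,|\hat h(n)|^2 .$$
Let $U$ be a $d\times d$ orthogonal matrix and let $j\le k$. Let $O_j(\theta)$ be the rotation by $\theta$ in coordinates $j,j+1$, and let $F^{U,j}(\theta)$ be the flag of the first $k$ columns of $UO_j(\theta)$. Only its $j$th space depends on $\theta$, and the dependence has period $\pi$. We call this family of flags a *circle*. For a bounded Borel function $f$ on flags, define
$$\|f\|_\star=\sup_{U,j}\ \big|f\circ F^{U,j}\big|_{1/2}\in[0,\infty].$$

**Lemma 2** (Invariance). *For every invertible matrix $g$, $\|f\circ g\|_\star\le\|f\|_\star$.*

The Gaussian noise contains a small random rotation along every circle. This rotation damps all nonzero frequencies, which gives a strict contraction.

**Proposition 1** (One step). *Let $\|M\|_2\le m$ and $\rho=\sqrt{1-2/L}$. For every bounded real Borel function $f$:*

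- *(a) $\|K_Mf\|_\star\le\rho\,\|f\|_\star$.*
- *(b) If $0\le f\le1$, then $\|K_Mf\|_\star\le m/\sqrt8$.*
- *(c) $\sup K_Mf-\inf K_Mf\le 2.2\,mk^2\,\|f\|_\star$.*

### 3.1 Lower bounds

An $(\varepsilon,\delta)$-DP algorithm has $\mathrm{TV}\le\varepsilon+\delta$ on neighbors. The next theorem therefore shows that, for one release, Theorem 2 is tight up to logarithmic factors when $\delta\ll s\sqrt{\min\{T,L\}}\le1$.

**Theorem 3** (Tightness). *There is an absolute constant $c>0$ such that the following hold for $m\ge4$ and $0<s\le m$.*

- *(a) Let $d=2$, $k=1$ and $Q_0=e_1$. For every $T\ge1$ there are sequences $(M_t),(M_t')$ satisfying A.2 and A.3 whose final flags have $\mathrm{TV}\ge c\min\{1,s\sqrt{\min\{T,L\}}\}$.*
- *(b) Let $d>k\ge1$ and $m^2\ge48dk$. There are two fixed positive semidefinite matrices satisfying A.2 and A.3 for which the TV distance between the spans of the iterates tends to a limit of at least $\frac13\tanh(sm/32)$ as $T\to\infty$.*

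The class of updates is also essentially maximal. Take $k=1$, and let $\phi$ be an odd $C^1$ map from the unit sphere to $\mathbb R^d\setminus\{0\}$. A *$\phi$-step* is $q\gets\mathrm{QR}(m\phi(q)+z)$. It induces a noiseless map $\Phi([q])=[\phi(q)]$ on projective space.

**Theorem 4** (Nonlinear updates can remember). *Suppose $\Phi$ is a diffeomorphism that is not induced by a linear map. Then there are a matrix $g$ with $\|g\|_2=1$, two starting points and $c>0$ with the following property. For all large $m$ and all $T$, after $T$ rounds, each consisting of a $\phi$-step and a step (1) with $M=mg$, the two flags have $\mathrm{TV}\ge1-Te^{-cm^2}$.*

## 4 Running to convergence for pure privacy

We now keep the matrix fixed. Identify a $k$-dimensional subspace with its orthogonal projector $P$. For symmetric $A$, the matrix Bingham distribution $\mu_A$ has density proportional to $e^{\operatorname{tr}(AP)}$ with respect to the uniform distribution.

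Noisy gradient methods usually approach a Gibbs distribution only as the step size tends to zero. For (1) there is no discretization error.

**Theorem 5** (Exact limit). *Let $M_t=M$ be symmetric with $\|M\|_2\le m$. Then $P_t=Q_tQ_t^\top$ is a Markov chain that is reversible with respect to $\m_{}\mu=\mu_{M^2/2}$. From any start, the law $\nu_T$ of $P_T$ satisfies, for $T\ge1$,*
$$\sup_P\Big|\frac{d\nu_T}{d\mu}(P)-1\Big|\le 2^{dk/2}e^{km^2/2}\cdot k^2L\,e^{-(T-1)/L}.$$

**Corollary 2** (One noise level for all $T$). *Let each individual hold one matrix $A_i\succeq0$ with $\operatorname{tr}A_i\le1$, and let $\hat\Sigma=\frac1n\sum_iA_i$. Let $\eta\in(0,1]$ and $1/n\le\varepsilon\le1$. Run Algorithm 1 with $B_t=\hat\Sigma$, learning rate $\eta$, a single release at time $T$, and*
$$\sigma^2=\frac{12}{\eta\varepsilon n},\qquad\text{so that}\qquad L=2+\frac{\varepsilon n}{3\eta}.$$

- *(a) For every $T$ and every $\delta\in(0,1)$, the release is $\big(2\varepsilon\log(2k^2L/\delta),\delta\big)$-DP.*
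- *(b) For every $T\ge1+L\big(k(d+L)/2+\log(5k^2L/\varepsilon)\big)$, the projector $P_T$ is $(\varepsilon,0)$-DP. With probability at least $1-\zeta$ it satisfies*
$$\sum_{i\le k}\lambda_i(\hat\Sigma)-\operatorname{tr}(\hat\Sigma P_T)\le\frac{19\,\big(k(d-k)+\log(2/\zeta)\big)}{\varepsilon n}.$$

*Remark.* Composition gives a bound that diverges with $T$ for this algorithm. Corollary 2 shows that a long run has the privacy and the utility of the exponential mechanism, with no eigengap and with $O(dk)$ working memory.

## 5 Related Work and Conclusion

**Related Work.** Private PCA has been approached through noisy iterations (Hardt and Roth, 2013; Hardt and Price, 2014) and through the exponential mechanism (Chaudhuri et al., 2013; Kapralov and Talwar, 2013; Leake et al., 2021; Yun and Dudeja, 2025). Theorem 5 connects the two. For stochastic data, adaptive noise was developed by Liu et al. (2022) and Düngler and Sanyal (2026), and gap-free guarantees by Gu et al. (2026) and Ene and Nguyen (2026).

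That mixing amplifies privacy is a known principle (Balle et al., 2019). For convex losses, Ganesh et al. (2023) use the convergence of Langevin diffusion to the exponential mechanism. Our new ingredient is a mixing bound that holds uniformly over all sequences of PCA objectives. Its proof has relatives in the theory of random matrix products, which Appendix B describes.

**Open Problems and Conclusion.** Adaptive methods clip around the current iterate, and Example 2 shows that such clipping can destroy forgetting. It remains open whether their rates can be attained by a fully online method whose calibration depends only on published quantities. A second question is whether Theorem 1 extends to updates with momentum.

For the standard private PCA iterations, the privacy loss of a released iterate is bounded independently of the length of the run. This holds on every dataset, although the objective is not convex.

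## A Math Preliminaries

The first lemma is classical. The double integral in its proof goes back to Douglas (1931).

**Lemma 3** (Projective invariance). *Let $C$ be an invertible $2\times2$ matrix, let $v_\theta=(\cos\theta,\sin\theta)^\top$, and let $\chi(\theta)$ be the angle of $Cv_\theta$ modulo $\pi$. Then $\chi$ preserves the measure $d\theta\,d\varphi/\sin^2(\theta-\varphi)$ on pairs, and $|h\circ\chi|_{1/2}=|h|_{1/2}$.*

*Proof.* Parseval's identity and $\int_0^\pi\sin^2(nt)/\sin^2t\,dt=\pi|n|$ give
$$\int_0^\pi\!\!\int_0^\pi\frac{|h(\theta)-h(\varphi)|^2}{\sin^2(\theta-\varphi)}\,d\theta\,d\varphi=4\pi^2|h|_{1/2}^2 .$$
Computing the area spanned by $Cv_\theta$ and $Cv_\varphi$ in two ways gives
$$|\sin(\chi(\theta)-\chi(\varphi))|=\frac{|\det C|\,|\sin(\theta-\varphi)|}{\|Cv_\theta\|\,\|Cv_\varphi\|},\qquad\text{and hence}\qquad|\chi'(\theta)|=\frac{|\det C|}{\|Cv_\theta\|^2}.$$
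So the measure is preserved, and a change of variables finishes the proof. ∎

The next lemma is the circle version of an inequality of Zhang (2007).

**Lemma 4** (Fisher information). *Let $q$ be a smooth positive probability density on $\mathbb R/2\pi\mathbb Z$, and let $J=\int(q')^2/q$. For every integer $n\ne0$,*
$$\Big|\int e^{in\varphi}q(\varphi)\,d\varphi\Big|^2\le\frac J{J+n^2}.$$

*Proof.* Let $a$ be the modulus of the integral, and choose $\alpha$ with $a=\int\cos(n\varphi-\alpha)q$. Integration by parts gives $na=-\int\sin(n\varphi-\alpha)q'$. By Cauchy–Schwarz and Jensen's inequality,
$$n^2a^2\le J\int\sin^2(n\varphi-\alpha)\,q\le J(1-a^2).$$
Rearranging proves the claim. ∎

**Lemma 5** (Connecting flags). *Any two flags are joined by at most $k(k+1)/2\le k^2$ moves, each within one circle.*

*Proof.* Two distinct flags $F,F'$ that differ only in the $j$th space lie on a common circle. To see this, take $U$ whose first $k$ columns have flag $F$. If $j=k$, also choose column $k+1$ in $F_k+F_k'$.

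Now suppose $F$ agrees with a target flag $F^*$ in the spaces of index less than $a$. Put $F_0=F_0^*=\{0\}$ and pick $v\in F^*_a\setminus F^*_{a-1}$. For $j=k,k-1,\dots,a$, replace $F_j$ by $F_{j-1}+\operatorname{span}(v)$ if $v\notin F_{j-1}$, and keep it otherwise. The new $j$th space contains $v$ and $F_{j-1}$, so the next replacement again produces a flag. After these $k-a+1$ moves the $a$th space is $F_a^*$. Summing over $a$ proves the claim. ∎

**Lemma 6** (Utility of the Bingham distribution). *Let $A$ be symmetric, let $N=k(d-k)$, and let $D_A(P)=\sum_{i\le k}\lambda_i(A)-\operatorname{tr}(AP)$. Then $\mu_A(D_A\ge x)\le\pi^Ne^{-3x/4}$.*

*Proof.* Let $V$ be a top-$k$ eigenspace, and let $\theta_i\in[0,\pi/2]$ be the principal angles between $P$ and $V$. The range of $P$ has an orthonormal basis $\cos\theta_i\,u_i+\sin\theta_i\,w_i$. Here $(u_i)$ is an orthonormal basis of $V$, and the $w_i$ are unit vectors orthogonal to $V$. Since $V$ is invariant under $A$,
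$$D_A(P)=\sum_i\sin^2\theta_i\,\big(u_i^\top Au_i-w_i^\top Aw_i\big),$$
and each bracket is nonnegative.

Let $\tilde P$ be obtained by replacing each $\theta_i$ with $\theta_i/\pi$. Since $\sin(\theta/\pi)\le\frac12\sin\theta$ on $[0,\pi/2]$, we have $D_A(\tilde P)\le D_A(P)/4$. By Fact 2, the map $P\mapsto\tilde P$ is injective off a null set and has Jacobian at least $\pi^{-N}$. Hence
$$\int e^{-D_A}\,dP\ge\pi^{-N}\int e^{-D_A/4}\,dP .$$
This says $\mathbb E_{\mu_A}e^{3D_A/4}\le\pi^N$. Apply Markov's inequality. ∎

## B Comparisons to Prior Work

**Comparison to composition.** Composition gives the bound of Theorem 2 with $\gamma=s\sqrt T$; see for example Theorem C.4 of Koskela et al. (2026). Our bound is never worse, and it is independent of $T$ once $T\ge R\tau$.

**Comparison to Düngler and Sanyal (2026).** Their noise has a symmetric $k\times k$ block, and they clip each product of a record with the iterate. We use i.i.d. Gaussian noise and bound the records directly. Theorem 1 does not apply to their adaptive algorithms.

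**Comparison to last-iterate analyses.** The convex analyses need a non-expansive update. Near the second eigenvector, Oja's update expands distances by the factor $(1+\eta\lambda_1)/(1+\eta\lambda_2)$. Asoodeh and Diaz (2023) and Chien and Li (2025) obtain convergent bounds without convexity, from a bounded domain and regularity of the update. Example 2 and Theorem 4 show that such hypotheses alone cannot give a polynomial forgetting time. Mixing results on manifolds, such as those of Capel et al. (2026), concern a fixed potential. In Theorem 1 there is in general no stationary distribution.

**Comparison to random matrix products.** Bednarski et al. (2025) prove that additive noise opens gaps between the singular values of a non-stationary matrix product. Their entropy argument uses the same circles of flags. Dinh et al. (2021) study the Markov operator of a random walk on $SL_2(\mathbb C)$ in a conformally invariant Sobolev space. Our seminorm combines these two ideas, and yields an explicit total variation bound that is free of $d$.

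## C Proofs

### C.1 Forgetting

*Proof of Lemma 2.* Fix $U$ and $j$. Write $gU=U'\Gamma$ with $U'$ orthogonal and $\Gamma$ upper triangular. Let $C$ be the block of $\Gamma$ in rows and columns $j,j+1$. It is invertible.

For $i\ne j$, the $i$th space of $gF^{U,j}(\theta)$ is spanned by the first $i$ columns of $U'$. The $j$th space is spanned by the first $j-1$ columns together with $(u'_j\ \ u'_{j+1})\,Cv_\theta$. Thus $gF^{U,j}(\theta)=F^{U',j}(\chi(\theta))$, with $\chi$ as in Lemma 3. That lemma gives
$$|f\circ g\circ F^{U,j}|_{1/2}=|f\circ F^{U',j}|_{1/2}\le\|f\|_\star .\qquad∎$$

*Proof of Proposition 1.* Fix a circle $F(\theta)=F^{U,j}(\theta)$, and put $O_\varphi=UO_j(\varphi)U^\top$. Then $O_\varphi F(\theta)=F(\theta+\varphi)$. Also $\frac{d}{d\varphi}O_\varphi=O_\varphi\Omega$, where $\Omega=u_{j+1}u_j^\top-u_ju_{j+1}^\top$.

Let $p(g)\propto e^{-\|g-M\|_F^2/2}$ be the density of $M+G$. Set
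$$h(\theta)=K_Mf(F(\theta)),\qquad h_g(\theta)=f(gF(\theta)).$$
Lebesgue measure on matrices is invariant under $g\mapsto gO_\varphi$. So for every $\varphi$,
$$h(\theta)=\int p(g)\,h_g(\theta)\,dg=\int p(gO_\varphi)\,h_g(\theta+\varphi)\,dg .$$
Taking $\varphi=-\theta$ shows that $h$ is continuous.

We now average over $\varphi$. Define the probability densities
$$\bar p(g)=\frac1{2\pi}\int_0^{2\pi}p(gO_\varphi)\,d\varphi,\qquad q_g(\varphi)=\frac{p(gO_\varphi)}{2\pi\,\bar p(g)},$$
and write $\bar{\mathbb E}$ for expectation over $g\sim\bar p$. Then $h(\theta)=\bar{\mathbb E}\int q_g(\varphi)h_g(\theta+\varphi)\,d\varphi$. Take Fourier coefficients and apply Lemma 4 at frequency $2n$. With $J_g=\int(q_g')^2/q_g$, this gives
$$|\hat h(n)|\le\bar{\mathbb E}\Bigg[\sqrt{\frac{J_g}{J_g+4n^2}}\ |\hat h_g(n)|\Bigg]\qquad(n\ne0).\tag{2}$$

Next we compute the mean Fisher information. We have $\partial_\varphi\log q_g(\varphi)=-\langle gO_\varphi-M,\,gO_\varphi\Omega\rangle$. When $g\sim\bar p$ and $\varphi\sim q_g$, the matrix $gO_\varphi$ has density $p$. Moreover $\langle G,G\Omega\rangle=\operatorname{tr}(G^\top G\Omega)=0$, because $\Omega$ is antisymmetric. Therefore
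$$\bar{\mathbb E}J_g=\mathbb E\langle G,(M+G)\Omega\rangle^2=\mathbb E\langle G,M\Omega\rangle^2=\|M\Omega\|_F^2\le2m^2 .\tag{3}$$

Almost every $g$ is invertible, so $|h_g|_{1/2}\le\|f\|_\star$ by Lemma 2.

(a) The function $x\mapsto\sqrt{x/(x+4)}$ is increasing and concave. By (2), Minkowski's inequality, Jensen's inequality and (3),
$$|h|_{1/2}\le\bar{\mathbb E}\Bigg[\sqrt{\frac{J_g}{J_g+4}}\ |h_g|_{1/2}\Bigg]\le\sqrt{\frac{m^2}{m^2+2}}\ \|f\|_\star=\rho\,\|f\|_\star .$$

(b) The square root in (2) is at most $\sqrt{J_g}/(2|n|)$. If $0\le f\le1$, then $\sum_{n\ne0}|\hat h_g(n)|^2$ is the variance of $h_g$, which is at most $1/4$. Minkowski's inequality gives
$$|h|_{1/2}\le\tfrac14\,\bar{\mathbb E}\sqrt{J_g}\le m/\sqrt8 .$$

(c) Using the same bound on the square root, Cauchy–Schwarz, and $\sum_{n\neq0}|n|^{-3}<2.41$,
$$2\sum_{n\ne0}|\hat h(n)|\le\bar{\mathbb E}\Big[\sqrt{J_g}\sum_{n\ne0}\frac{|\hat h_g(n)|}{|n|}\Big]\le\sqrt{2m^2}\,\sqrt{2.41}\;\|f\|_\star\le2.2\,m\,\|f\|_\star .$$
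Since $h$ is continuous, the left side bounds $\sup h-\inf h$. So $K_Mf$ varies by at most $2.2\,m\|f\|_\star$ on each circle. Lemma 5 completes the proof. ∎

*Proof of Theorem 1.* For $\tau\le1$ the bound exceeds $1$, so let $\tau\ge2$. Let $f$ be the indicator of a Borel set of flags. By Lemma 1 it suffices to bound the oscillation of $K_{M_1}\cdots K_{M_T}f$.

Let $a<b$ be the first and last indices with $\|M_t\|_2\le m$. We apply the operators from right to left.

- The function $K_{M_{b+1}}\cdots K_{M_T}f$ takes values in $[0,1]$. By Proposition 1(b), applying $K_{M_b}$ gives a function of seminorm at most $m/\sqrt8$.
- By part (a), used with the norm of each matrix, no operator with $a<t<b$ increases the seminorm. At least $\tau-2$ of them contract it by $\rho$.
- By part (c), after $K_{M_a}$ the oscillation is at most $2.2\,mk^2\rho^{\tau-2}m/\sqrt8\le k^2m^2\rho^{\tau-2}$.
- The remaining operators are averages and do not increase the oscillation.

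Finally $m^2\rho^{-2}=L$ and $\rho\le e^{-1/L}$. ∎

### C.2 Privacy of Algorithm 1

*Proof of Theorem 2.* Fix neighbors $S,S'$. Consider the hybrid run that uses $S$ at the steps in $W$ and $S'$ at all other steps.

We first compare the hybrid with the run on $S$. Put $t_0=0$, and condition on $Q_0$ and the first $r-1$ releases. These determine the flag at time $t_{r-1}$.

- If $t_r-t_{r-1}\le\tau$, both runs use $S$ until time $t_r$, so release $r$ has the same conditional law in both.
- Otherwise, both runs use $S$ during the last $\tau$ steps up to $t_r$. Given the seeds of these steps, their matrices are fixed and agree in the two runs. The seeds are independent of the flags at time $t_r-\tau$. By Theorem 1, the conditional laws of $[Q_{t_r}]$ are within $k^2Le^{-\tau/L}\le\delta/(2R)$.

A release is a randomized function of its flag. Coupling the releases one at a time shows that their joint laws are within $\delta/2$ in total variation.

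We next compare the hybrid with the run on $S'$. They use the same data outside $W$. So they are obtained by running one adaptive composition of the steps in $W$ on $S$ and on $S'$, and post-processing. Hence for every event $\mathcal E$,
$$\Pr\nolimits_S(\mathcal E)\le\Pr\nolimits_{\rm hybrid}(\mathcal E)+\delta/2\le e^\varepsilon\Pr\nolimits_{S'}(\mathcal E)+\delta .$$
The explicit bound follows from Fact 1, applied conditionally on the seeds, and from $|W|\le\min\{T,R\tau\}$. ∎

Corollary 1 is the case $R=1$, $s=\Delta/\sigma$ and $m=2/(\eta\sigma)$.

### C.3 The exact limit

*Proof of Theorem 5.* Let $Z$ be a standard Gaussian $d\times k$ matrix and put $S=(Z^\top Z)^{1/2}$. Then $ZS^{-1}$ is uniform on $\mathbb S_{d,k}$ and independent of $S$. Take an independent uniform orthogonal $k\times k$ matrix $O$, and write
$$Z=Q'X,\qquad Q'=ZS^{-1}O^\top,\qquad X=OS .$$
The matrix $Q'$ is uniform and independent of $X$.

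The law of $S$ is invariant under orthogonal conjugation. Hence $X^\top=O^\top(OSO^\top)$ has the same law as $X$. This law is invariant under left, and therefore also right, orthogonal multiplication. So $\Psi(C)=\mathbb E\,e^{\langle X,C\rangle}$ depends only on the singular values of $C$.

Let $P=QQ^\top$ and $H(P)=\frac12\|MQ\|_F^2=\frac12\operatorname{tr}(M^2P)$. For a function $f$ of the column span, a Gaussian change of measure gives
$$\mathbb E f(MQ+Z)=e^{-H(P)}\,\mathbb E\big[f(Z)\,e^{\langle Z,MQ\rangle}\big]=e^{-H(P)}\,\mathbb E\big[f(Q')\,\Psi(Q'^\top MQ)\big].$$
Thus $P_t$ is a Markov chain. With respect to $\mu=\mu_{M^2/2}$, its transition density is
$$\kappa(P,P')=\Big(\int e^{H}\Big)\,e^{-H(P)-H(P')}\,\Psi(Q'^\top MQ),$$
where the integral is against the uniform distribution. Since $M$ is symmetric, exchanging $P$ and $P'$ transposes the argument of $\Psi$. So $\kappa$ is symmetric, which proves reversibility.

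We next bound $\kappa$. We have $\langle X,C\rangle\le\|X\|_F^2/4+\|C\|_F^2$ and $\|X\|_F^2\sim\chi^2_{dk}$. Hence $\Psi(C)\le2^{dk/2}e^{\|C\|_F^2}$. For $C=Q'^\top MQ$,
$$\|C\|_F^2\le\min\{2H(P),2H(P')\}\le H(P)+H(P').$$
Since $H\le km^2/2$, it follows that $0\le\kappa\le2^{dk/2}e^{km^2/2}$.

Finally, $\mu$ is stationary, so
$$\frac{d\nu_T}{d\mu}(P')-1=\int\kappa(P,P')\,(\nu_{T-1}-\mu)(dP).$$
The right side is at most $\sup\kappa\cdot\mathrm{TV}(\nu_{T-1},\mu)$ in absolute value. Theorem 1, averaged over a second start whose span has law $\mu$, gives $\mathrm{TV}(\nu_{T-1},\mu)\le k^2Le^{-(T-1)/L}$. ∎

*Proof of Corollary 2.* Here $M=(I+\eta\hat\Sigma)/(\eta\sigma)$ and $\|\hat\Sigma\|_2\le1$. So we may take $m^2=4/(\eta\sigma)^2=\varepsilon n/(3\eta)$.

(a) Neighbors satisfy $\|\hat\Sigma-\hat\Sigma'\|_F^2\le2/n^2$. So A.3 holds with $s^2=\eta\varepsilon/(6n)$. Using $\varepsilon n\ge1$,
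$$s^2L=\frac{\eta\varepsilon}{3n}+\frac{\varepsilon^2}{18}\le\frac{\varepsilon^2}2 .$$
Put $\ell=\log(2k^2L/\delta)\ge1$. Then $\tau\le2L\ell$, so $\gamma^2\le\varepsilon^2\ell$. Theorem 2 gives a privacy parameter of at most $\sqrt2\,\varepsilon\ell+\varepsilon^2\ell/2\le2\varepsilon\ell$.

(b) Up to a data-independent constant,
$$H(P)=\frac{\varepsilon n}{12}\operatorname{tr}\Big(P\big(\hat\Sigma+\tfrac\eta2\hat\Sigma^2\big)\Big).$$
Replacing one record changes $\operatorname{tr}(P\hat\Sigma)$ by at most $1/n$. It changes $\hat\Sigma$ by at most $2/n$ in nuclear norm, and hence $\operatorname{tr}(P\hat\Sigma^2)$ by at most $4/n$. So $H$ changes by at most $\varepsilon/4$, and the normalized densities of the two limits have ratio at most $e^{\varepsilon/2}$.

For the stated $T$, Theorem 5 gives $|d\nu_T/d\mu-1|\le\varepsilon/5$ on every dataset. Since $(1+\varepsilon/5)/(1-\varepsilon/5)\le e^{\varepsilon/2}$, the projector $P_T$ is $(\varepsilon,0)$-DP.

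The matrices $\hat\Sigma$ and $\hat\Sigma^2$ share a top-$k$ eigenspace, so $D_{M^2/2}\ge\frac{\varepsilon n}{12}D_{\hat\Sigma}$. By Lemma 6 and $d\nu_T/d\mu\le2$, with probability at least $1-\zeta$,
$$D_{\hat\Sigma}(P_T)\le\frac{16}{\varepsilon n}\big(k(d-k)\log\pi+\log(2/\zeta)\big).$$
The claim follows because $16\log\pi<19$. ∎

### C.4 Lower bounds

*Proof of Theorem 3(a).* Identify a flag with an angle $\theta$ modulo $\pi$. A step with $M=mI$ adds to $\theta$ an independent symmetric angle $\xi$, with $|\sin\xi|\le\|z\|/m$. Since $|\sin j\xi|\le j|\sin\xi|$ for integers $j\ge1$,
$$\mathbb E\cos2j\xi\ge1-4j^2/m^2 .\tag{4}$$

Let $T'=\min\{T,\lfloor m^2/8\rfloor\}$, $j=\lfloor m/\sqrt{8T'}\rfloor\ge1$ and $\varphi=\min\{s/m,\ \pi/(2jT')\}$. In the first $T-T'$ steps both sequences use $me_1e_1^\top$. In the last $T'$ steps one uses $mI$, and the other uses $m$ times the rotation by $\varphi$. Then A.2 and A.3 hold, and $\theta_T'$ has the law of $\theta_T+T'\varphi$.

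We claim that $|\mathbb Ee^{2ij\theta_{T-T'}}|\ge1/4$. This is clear if $T=T'$. Otherwise $T'\ge m^2/16$, so $j=1$. A step with $me_1e_1^\top$ produces the direction of $(m\cos\theta+z_1,\,z_2)$. The two coordinates are independent, and the first is stochastically larger in absolute value. Hence, conditionally on the past, the new angle has $\cos^2\theta\ge1/2$ with probability at least $1/2$, and has $\mathbb E\cos2\theta\ge0$. If the old angle has $\cos^2\theta\ge1/2$, then (4) with $m|\cos\theta|$ in place of $m$ improves the last bound to $1-8/m^2\ge1/2$. This proves the claim.

By (4) and the choice of $j$, the last $T'$ steps multiply this Fourier coefficient by at least $1-4j^2T'/m^2\ge1/2$. Therefore
$$\mathrm{TV}\ge\tfrac12\big|\mathbb Ee^{2ij\theta_T}-\mathbb Ee^{2ij\theta'_T}\big|\ge\tfrac18\sin(jT'\varphi).$$
Finally, $jT'/m\ge\sqrt{T'/32}$ and $T'\ge\min\{T,L\}/18$. ∎

*Proof of Theorem 3(b).* Let $E=e_ke_{k+1}^\top+e_{k+1}e_k^\top$, and set
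$$M^\pm=\operatorname{diag}\big(mI_{k-1},\ \tfrac m2I_2,\ 0_{d-k-1}\big)\pm\tfrac s4E .$$
These matrices are positive semidefinite and satisfy A.2 and A.3. We have $(M^\pm)^2/2=A\pm tE$ with $t=sm/8$. Here $A$ is diagonal and constant on each of the three blocks, with gaps of at least $m^2/8$ between blocks.

Let $P\sim\mu_A$, and put $x=\sum_{i<k}(1-P_{ii})$ and $y=\sum_{i>k+1}P_{ii}$. Then $D_A(P)\ge(x+y)m^2/8$. By Lemma 6, $D_A(P)\le3dk$ with probability at least $1/2$. On this event $x+y\le1/2$.

Let $b_1\ge b_2$ be the eigenvalues of the middle $2\times2$ block of $P$. The range of $P$ contains a unit vector $v$ orthogonal to $e_1,\dots,e_{k-1}$. Since $vv^\top\preceq P$, we get $b_1\ge1-y$. The same argument for $I-P$ gives $b_2\le x$. So $b_1-b_2\ge1/2$ with probability at least $1/2$.

The law $\mu_A$ is invariant under rotations of the middle block. Hence $Y=\operatorname{tr}(EP)$ equals $(b_1-b_2)\sin2\theta$, with $\theta$ uniform and independent of $b_1-b_2$. So $Y$ is symmetric and $\Pr(|Y|\ge1/4)\ge1/3$. By Theorem 5, the limiting distance is
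$$\mathrm{TV}(\mu_{A+tE},\mu_{A-tE})=\frac{\mathbb E\sinh(t|Y|)}{\mathbb E\cosh(t|Y|)}\ge\mathbb E\tanh(t|Y|)\ge\frac13\tanh\frac t4 .$$
The first inequality holds because $\cosh(t|Y|)$ and $\tanh(t|Y|)$ both increase with $|Y|$, and so are positively correlated. ∎

*Proof of Theorem 4.* We first find a matrix $g$ such that $g\circ\Phi$ has two attracting fixed points $x\neq y$.

Let $d=2$. After composing with a reflection, we may assume that $\Phi$ preserves orientation. Consider
$$r(x,y)=\Phi'(x)\Phi'(y)\,\frac{\sin^2(x-y)}{\sin^2(\Phi x-\Phi y)} .$$
For four cyclically ordered points $a_1,\dots,a_4$, let $w$ and $w'$ be the masses of $[a_1,a_2]\times[a_3,a_4]$ and $[a_2,a_3]\times[a_4,a_1]$ under the measure of Lemma 3. Direct integration shows that they are logarithms of cross-ratios, and Ptolemy's identity gives $e^{-w}+e^{-w'}=1$. If $r\ge1$ everywhere, then $\Phi$ decreases neither mass, so it preserves both. It then preserves cross-ratios and is induced by a linear map, a contradiction.

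So $r(x,y)<1$ for some $x\ne y$. Choose an invertible $g$ sending $\Phi x$ to $x$ and $\Phi y$ to $y$. By Lemma 3, the derivatives of $g\circ\Phi$ at $x$ and $y$ have product $r(x,y)$. Matrices that are diagonal in a basis spanning $x,y$ multiply these derivatives by $\lambda$ and $1/\lambda$, for any $\lambda>0$. So both can be made smaller than $1$ in absolute value.

Let $d\ge3$. By Fact 3 there is a projective line $\ell$ whose image lies in no line. Pick $x\in\ell$, and pick $y\in\ell$ with $\Phi y$ off the tangent line to $\Phi(\ell)$ at $\Phi x$. Let $a,b$ be vectors spanning $\Phi x,\Phi y$, and let $a,w$ span that tangent line. Extend $a,b,w$ to a basis. Let $g$ send $a$ to a unit vector spanning $x$, send $b$ to a vector of length $\lambda$ spanning $y$, and annihilate the rest of the basis.

Near $x$ and $y$, the map $g\circ\Phi$ is defined and takes values in $\ell$. So the only eigenvalue of its derivative that can be nonzero is the derivative along $\ell$. This is $0$ at $x$ and $O(1/\lambda)$ at $y$. Both points are attracting for large $\lambda$.

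In either case, rescale so that $\|g\|_2=1$. The two fixed points have disjoint compact neighborhoods, each mapped into its own interior. By uniform continuity there is $c'>0$ such that a round started in either neighborhood stays in it whenever both noise vectors have norm at most $c'm$. For large $m$ this fails with probability at most $\frac12e^{-cm^2}$, for some $c>0$. A union bound over the $T$ rounds of both runs proves the claim. ∎

## D Results from Prior Work

**Fact 1** (Gaussian composition; Bun and Steinke, 2016). An adaptive composition of Gaussian mechanisms with unit noise and $\ell_2$ sensitivities $s_t$ is $\big(\gamma^2/2+\gamma\sqrt{2\log(1/\delta)},\,\delta\big)$-DP for every $\delta\in(0,1)$, where $\gamma^2=\sum_ts_t^2$.

**Fact 2** (Bishop's comparison theorem; see Chavel, 2006). On a complete $N$-dimensional Riemannian manifold with nonnegative Ricci curvature, fix a point $p$ and $t\in(0,1)$. Off the cut locus of $p$, which is a null set, the map $\exp_p(v)\mapsto\exp_p(tv)$ along minimizing geodesics is injective and has Jacobian at least $t^N$. The manifold of $k$-dimensional subspaces has $N=k(d-k)$ and nonnegative curvature. On it, this map multiplies all principal angles to $p$ by $t$ (Edelman et al., 1998).

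**Fact 3** (Fundamental theorem of projective geometry). For $d\ge3$, a homeomorphism of the projective space of $\mathbb R^d$ that maps every line into a line is induced by an invertible linear map.
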